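# Tight Worst-case Guarantees for Dynamic Data Layouts with Non-uniform Reorganization Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analytics system can speed up queries by rewriting its data in a layout suited to the current workload, but rewrites are expensive and the pool of candidate layouts keeps changing. Rong, Liu, Sonje and Charikar modeled this as a metrical task system whose states are added and removed online. Assuming that all switches cost the same, they proved a competitive ratio of $2H_n$, where $n$ is the largest number of states present at once. They left non-uniform costs open.

This paper removes the assumption. For any metric of aspect ratio $\Delta$, we give a randomized algorithm with competitive ratio
$$O\!\left(\log n\,\log\Delta\left(1+\frac{\log\Delta}{\log(\log n\log\Delta)}\right)\right).$$
We prove a matching lower bound whenever $\Delta\le 2^{n^{1-\delta}}$ for a fixed $\delta>0$. For polynomial aspect ratio, the optimal ratio is therefore $\Theta(\log^3 n/\log\log n)$. The previously stated guarantees in this range are polynomial in $n$.

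**Index Terms:** data layout optimization, metrical task systems, competitive analysis

## I. Introduction

Large tables are stored in partitions, and a good assignment of rows to partitions lets a query skip most of them. When the workload drifts, the system must decide whether a better layout is worth the price of building it. The candidates are themselves computed from recent queries, so the set of choices changes while the system runs.

Rong et al. [1] captured this with D-UMTS, a uniform metrical task system in which states may be added and removed at any time. Their main theorem gives a competitive ratio of $2H_n$, where $n=|\mathcal S_{max}|$ is the peak number of states and $H_n$ is the $n$-th harmonic number.

However, that theorem needs every switch to cost the same, and its authors ask for an extension to non-uniform metrics. Let $\Delta$ be the ratio of the largest to the smallest switching cost. Treating the metric as uniform gives ratio $2\Delta H_n$, and layered graph traversal gives $O(n^2)$ [3]. We know of no better earlier bound in terms of $n$ and $\Delta$ for general metrics.

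In this work, we determine the optimal ratio for all but nearly exponential $\Delta$. With $\log$ to base 2, put
$$D=\log(4\Delta),\qquad \Lambda=\log(D\log n),\qquad \rho(n,\Delta)=D\log n\left(1+\frac D\Lambda\right).$$

| Aspect ratio $\Delta$ | Earlier upper bound | Optimal ratio |
|---|---|---|
| $O(1)$ | $O(\log n)$ [1] | $\Theta(\log n)$ |
| $\log n$ | $O(\log^2 n)$ from [1] | $\Theta(\log n\log\log n)$ |
| $n^2$ | $O(n^2)$ from [3] | $\Theta(\log^3 n/\log\log n)$ |
| $2^{\sqrt n}$ | $O(n^2)$ from [3] | $\Theta(n)$ |

Our contributions are:

- An $O(\rho(n,\Delta))$-competitive algorithm for dynamic state spaces in every metric (Theorem IV.3). The bound does not depend on how many states appear over time.
- A matching lower bound for $D\le n^{1-\delta}$ (Theorem V.3).
- A short reduction for uniform costs which, combined with a known static algorithm, lowers $2H_n$ to $\ln n+O(\log\log n)$ (Proposition IV.4).

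## II. Background and Motivation

This section explains where non-uniform costs come from (§II-A) and why results for fixed state spaces do not cover them (§II-B).

### A. Motivation: Partial Reorganization

Two layouts of a table may share many partitions, and shared partitions need not be rewritten. A natural switching cost is the number of rows lying in partitions that the layouts do not share. This is a metric. Its aspect ratio is at most the size of the table divided by the size of the smallest partition. That quotient can be large, so a guarantee linear in $\Delta$ is weak.

### B. Background: Metrical Task Systems

In a metrical task system (MTS) [2], an algorithm moves among $n$ fixed states and pays for movement and for serving tasks. On a uniform metric the randomized competitive ratio is at least $H_n$. The upper bound $2H_n$ of [2] was improved to $H_n+O(\sqrt{\log n})$ [7] and then to $\ln n+O(\log\log n)$ [6]. On worst-case metrics the ratio is $\Theta(\log^2 n)$ [4], [5].

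The general upper bound embeds the whole metric into a random tree in advance [14]. With a dynamic state space the metric is not known in advance, and the total number of states is unbounded. Our lower bound shows that this is a real obstacle: for $\Delta=n^{\Theta(1)}$, the dynamic problem is harder than the static one by a factor $\Theta(\log n/\log\log n)$.

## III. Overview

We define the problem (§III-A), outline both proofs (§III-B), and state the scope of the results (§III-C).

### A. Problem Formulation

States lie in a metric space $(X,d)$ with nonzero distances in $[\alpha,\alpha\Delta]$. Dividing all costs by $\alpha$, we take $\alpha=1$. The system starts in a state $s_0$. At step $t$ it is shown a nonempty set $S_t$ of at most $n$ *live* states, where $n\ge2$, and a service cost $c_t(s)\ge0$ for each. It picks $s_t\in S_t$ and pays $d(s_{t-1},s_t)+c_t(s_t)$. It knows only the distances between states that have already appeared. We call this problem D-MTS.

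As in [1], the adversary is oblivious and the offline optimum $\mathrm{OPT}$ must also use live states. An algorithm is $C$-competitive if its expected cost is at most $C\cdot\mathrm{OPT}$ plus a constant independent of the input sequence.

D-UMTS is the case $\Delta=1$ in which each step is either a query with costs at most 1, or the addition or removal of one state. Our upper bound allows arbitrary steps. Our lower bound construction needs only single additions and removals.

We describe algorithms fractionally. A fractional algorithm plays a distribution $\mu_t$ on $S_t$ and pays $W_d(\mu_{t-1},\mu_t)+\langle\mu_t,c_t\rangle$, where $W_d$ is the earthmover distance. Sampling along optimal couplings gives a randomized algorithm with the same expected cost.

### B. Proof Overview

The algorithm is built recursively. Suppose it is competitive as long as $\mathrm{OPT}$ stays within a budget $L$. We work in rounds, launch a copy from every relevant live state in each round, and mix the copies by an entropy rule. This multiplies the budget by $R$ and increases the ratio only slightly. The rule's potential is carried from one round to the next, which allows $R$ to be a fixed power of $D\log n$. This is the source of the denominator $\Lambda$.

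The lower bound alternates two operations. *Amplification* makes an input harder by racing $b$ copies of it. It multiplies the diameter by only 4, but multiplies the number of live states by $b$. *Substitution* inserts one input into the edges of another. It multiplies the diameter by $2^{O(\Lambda)}$, but the numbers of live states only add.

### C. Assumptions and Limitations

Switching costs are symmetric, and the algorithm knows $\alpha$ and $\Delta$. We also give it $n$. If $n$ is unknown, restarting whenever the live set reaches a new peak size changes only the additive constant. We have not optimized constants or run experiments. Tightness is proved only for $D\le n^{1-\delta}$.

## IV. Dynamic Reorganization in General Metrics

We first review the entropy rule (§IV-A). We then use it to enlarge an algorithm's budget (§IV-B) and derive the competitive ratio (§IV-C). The uniform case is sharpened in §IV-D.

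### A. Overview of the Entropy Rule of Bai, Coester, and Cosson

Fix an integer $R\ge2$ and a real $\tau>0$. Let $h$ be an ultrametric on a finite set $V$ with values in $\{0,\dots,R\}$. Let $\mathcal P_j$ be the partition into classes of the relation $h\le j$. Thus $\mathcal P_0$ consists of singletons and $\mathcal P_R=\{V\}$.

For a distribution $x$ on $V$, let $\mathrm{Ent}_j(x)$ be the entropy, in nats, of the distribution it induces on $\mathcal P_j$. For $z\in[0,\infty]^V$, define
$$F_h(z)=\min_x\Big\{\langle x,z\rangle-\tau\sum_{j=0}^{R-1}\mathrm{Ent}_j(x)\Big\},\tag{1}$$
and let $x_h(z)$ be the minimizer. Infinite coordinates receive no mass, and $F_h(z)=\infty$ if all coordinates are infinite. The function $F_h$ is nondecreasing, and $F_h(z)\le z(v)$ for every $v$.

This regularizer and the following explicit form are from [8]. We have $\sum_{j<R}\mathrm{Ent}_j=\sum_{j=1}^R j(\mathrm{Ent}_{j-1}-\mathrm{Ent}_j)$, and each difference is a conditional entropy. So (1) can be minimized level by level. Put $f_0(\{v\})=z(v)$. For $B\in\mathcal P_j$ and its subclasses $B'\in\mathcal P_{j-1}$,
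$$e^{-f_j(B)/(j\tau)}=\sum_{B'\subseteq B}e^{-f_{j-1}(B')/(j\tau)},\qquad \frac{x(B')}{x(B)}=e^{(f_j(B)-f_{j-1}(B'))/(j\tau)},\tag{2}$$
and $F_h(z)=f_R(V)$.

We need a movement bound that is logarithmic in the height $R$.

**Lemma IV.1.** *Let $z\le z'$ with $F_h(z')<\infty$. Put $x=x_h(z)$, $x'=x_h(z')$ and $\eta=F_h(z')-F_h(z)$. Then*
$$\langle x',z'-z\rangle\le\eta\qquad\text{and}\qquad W_h(x,x')\le H_R\,\eta/\tau,$$
*where the inner product is over the support of $x'$.*

*Proof.* The first bound follows by substituting $x'$ into the minimum defining $F_h(z)$.

For the second, discard coordinates that are infinite in $z$ and raise the others continuously, one at a time. Let $\partial$ be the derivative in $z(v)$, and let $x$ now denote the current minimizer. Let $B_j\in\mathcal P_j$ contain $v$, and put $y_j=x(v)/x(B_j)$. The sequence $y_j$ is nonincreasing. By (2), $\partial f_j(B_j)=y_j$. Hence $\partial F_h=x(v)$ and
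$$-\partial\ln x(B_j)=\sum_{i=j+1}^R\frac{y_{i-1}-y_i}{i\tau}\le\frac{y_j}{(j+1)\tau}.\tag{3}$$

If $h(u,v)=j\ge1$, then (2) and (3) give
$$\partial\ln x(u)=\frac{y_j}{j\tau}+\partial\ln x(B_j)\ge0.$$
So $B_j$ is the only class of $\mathcal P_j$ that can lose mass. By (3), it does so at rate at most $x(v)/((j+1)\tau)$.

The distance $W_h$ is the sum over $j<R$ of the total variation distances on $\mathcal P_j$. The minimizer therefore moves at speed at most $H_R\,x(v)/\tau=H_R\,\partial F_h/\tau$. Integrating proves the bound. Coordinates that become infinite are handled by taking limits in (2). ∎

### B. Enlarging the Budget under a Changing State Space

Call a fractional algorithm *$(C,L)$-good* if, for every start state and every input with $\mathrm{OPT}\le L$, it pays at most $C\cdot\mathrm{OPT}$ and keeps all its mass within distance $2L$ of the start.

Let $\mathcal A$ be $(C,L)$-good. Fix $\varepsilon\in(0,\frac12]$ and an integer $R\ge2$, and set
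$$\nu=\ln n+2,\qquad G=CL/4,\qquad \tau=\varepsilon G/\nu.$$
We build an algorithm for inputs with $\mathrm{OPT}\le RL$. Let $w_t(u)$ be the least cost of serving steps $1,\dots,t$ with $s_t=u$, where $w_0(s_0)=0$.

**Rounds.** A round starting at time $r$ has a set of *anchors* $V=\{v\in S_r:w_r(v)\le RL\}$ and an ultrametric $h$ on $V$. The first round has $r=0$ and $V=\{s_0\}$.

From each anchor $v$ we simulate a fresh copy of $\mathcal A$ on steps $r+1,r+2,\dots$. Let $\mu_t^v$ be its distribution and $a_t(v)$ its cost so far. Put
$$z_t(v)=Cw_r(v)+a_t(v)$$
while the optimum for that copy is at most $L$, and $z_t(v)=\infty$ afterwards. The *potential* of the round is $\Phi=F_h(Cw_r)$.

**Passing to the next round.** Suppose the round closes at time $t$, and let $V'$ be the new anchor set. For $u\in V'$, take a schedule of cost $w_t(u)$ ending at $u$, and let $p(u)\in V$ be its state at time $r$. Define
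$$g(u)=w_t(u)-w_r(p(u)),\qquad k(u)=\max\{1,\lceil g(u)/L\rceil\}\le R.$$
For distinct $u,u'\in V'$, set
$$h'(u,u')=\begin{cases}\min\{R,\ k+h(p(u),p(u'))\}&\text{if }k(u)=k(u')=k,\\ R&\text{if }k(u)\ne k(u').\end{cases}\tag{4}$$
The strong triangle inequality is inherited from $h$ within each class of equal $k$, and different classes are at the maximum distance. So $h'$ is an ultrametric.

> **Algorithm 1: Extend($\mathcal A$)**
>
> Start the first round. At each step $t$:
>
> 1. Advance the copies and compute $z_t$.
> 2. *Ordinary step.* If $F_h(z_t)<\Phi+G$, let $x_t=x_h(z_t)$ and play $\sum_v x_t(v)\mu_t^v$.
> 3. *Closing step.* Otherwise, play $x_{h'}(Cw_t)$ on $V'$, and start a new round at time $t$ with $V'$ and $h'$.

Intuitively, $h$ records how long ago the cheapest schedules to two anchors parted. An anchor with $k(u)\ge2$ has outrun the copy meant to follow it. Such an anchor is so expensive that separating it from the rest barely lowers the potential.

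**Lemma IV.2.** *If $R^2\le\nu/\varepsilon$ and $C\ge24\nu H_R/\varepsilon^2$, then Algorithm 1 is $((1+6\varepsilon)C,\ RL)$-good.*

*Proof.* The definitions and hypotheses give
$$6LH_R/\tau\le\varepsilon,\qquad 4RL\le\varepsilon G,\qquad R^2\tau\le G,\qquad \tau\ln n\le G.\tag{5}$$

*Distances.* Anchors lie within $RL$ of $s_0$, so all mass stays within $RL+2L\le2RL$ of $s_0$.

We claim that $d\le2Lh$ on the anchors of every round. This is trivial in the first round. Any two anchors are within $2RL$ of each other, which handles pairs with $h'=R$. If $k(u)=k(u')=k$, then both lie within $kL$ of their parents. By induction, $d(u,u')\le2kL+2Lh(p(u),p(u'))$, which proves the claim.

*Cost of a round.* In an ordinary step, first change the mixing weights from $x_{t-1}$ to $x_t$, where $x_r=x_h(Cw_r)$. Then advance the copies.

Positions of copies with distinct anchors $v,v'$ are within $d(v,v')+4L\le6Lh(v,v')$ of each other. So the first part costs at most $6L\,W_h(x_{t-1},x_t)$. The second costs at most $\langle x_t,z_t-z_{t-1}\rangle$. By Lemma IV.1 and (5), the step costs at most
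$$(1+\varepsilon)\big(F_h(z_t)-F_h(z_{t-1})\big).\tag{6}$$

A closing step costs at most $3RL$ in movement. It costs at most $RL$ in service, since $c_t(u)\le w_t(u)$. A completed round therefore costs at most $(1+2\varepsilon)G$.

*Progress in a round.* We show that the next potential $\Phi'=F_{h'}(Cw_t)$ satisfies
$$\Phi'\ge\Phi+(1-\varepsilon)G.\tag{7}$$
Let $\Phi'_k$ be the minimum defining $\Phi'$, restricted to distributions $y$ on $\{u:k(u)=k\}$. It is $\infty$ if this set is empty. Let $\bar y$ be the image of such a $y$ under $p$.

For $j<k$, the level-$j$ entropy of $y$ is at most $\ln n$. For $k\le j<R$, it equals $\mathrm{Ent}_{j-k}(\bar y)$ by (4). So the entropy sum of $y$ exceeds that of $\bar y$ by at most $k\ln n$.

If $k(u)=1$, the optimum for the copy anchored at $p(u)$ is at most $g(u)\le L$. Hence $z_t(p(u))\le Cw_t(u)$, and the closing condition gives
$$\Phi'_1\ge F_h(z_t)-\tau\ln n\ge\Phi+G-\tau\ln n.$$
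If $k(u)=k\ge2$, then $Cw_t(u)\ge Cw_r(p(u))+4(k-1)G$. Using $\tau\ln n\le G$,
$$\Phi'_k\ge\Phi+4(k-1)G-k\tau\ln n\ge\Phi+kG-\tau\ln n.$$

The function $k(\cdot)$ is constant on each level-$(R-1)$ class of $h'$. So (2) gives $e^{-\Phi'/(R\tau)}=\sum_k e^{-\Phi'_k/(R\tau)}$. By (5), $e^{-G/(R\tau)}\le1/R$. Summing the geometric series,
$$\Phi'\ge\Phi+G-\tau\ln n-R\tau\ln\frac R{R-1}\ge\Phi+G-\tau\nu,$$
which is (7).

*Summing over rounds.* The first potential is 0. Let the input end at time $T$, and let $r,h,\Phi,z_T$ refer to the last round, which may contain no steps. By (6) and (7), the total cost is at most
$$\frac{1+2\varepsilon}{1-\varepsilon}\,\Phi+(1+\varepsilon)\big(F_h(z_T)-\Phi\big)\le(1+6\varepsilon)F_h(z_T).$$

Let $v$ be the state of an optimal schedule at time $r$. It is an anchor. Write $\mathrm{OPT}=w_r(v)+g$. If $g\le L$, then $F_h(z_T)\le z_T(v)\le C\cdot\mathrm{OPT}$. If $g>L$, then $F_h(z_T)<\Phi+G\le Cw_r(v)+CL\le C\cdot\mathrm{OPT}$. ∎

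### C. The Competitive Ratio

We apply Algorithm 1 repeatedly until the budget exceeds the diameter, and then run the result in phases.

**Theorem IV.3.** *For all $n\ge2$ and $\Delta\ge1$, D-MTS has a randomized online algorithm with expected cost at most $O(\rho(n,\Delta))\cdot\mathrm{OPT}$ on every input.*

*Proof.* The algorithm that never moves is $(1,\frac12)$-good, because a schedule of cost at most $\frac12$ cannot move.

For $k\ge1$, let $R_k=\min\{\lceil4\Delta\rceil,\lfloor\sqrt{2k\nu}\rfloor\}\ge2$. Let $K$ be the least $k$ with $R_k^k\ge4\Delta$. Take
$$R=R_K,\qquad \varepsilon=\frac1{2K},\qquad C_0=96K^2\nu H_R.$$
Regard the stationary algorithm as $(C_0,\frac12)$-good and apply Lemma IV.2 $K$ times. The result is $(C,2\Delta)$-good with $C=e^3C_0$.

If $K=1$, then $C=O(D\log n)$. If $K\ge2$, then $R_{K-1}^{K-1}<4\Delta$. This forces $R_{K-1}=\lfloor\sqrt{2(K-1)\nu}\rfloor\ge(K\nu)^{1/4}$, and so $K\log(K\nu)\le8D$. It follows that $K\log R\le8D$ and
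$$K\Lambda\le K\log(K\nu)+K\log(2D/K)\le10D.$$
Thus $C=O(\nu\cdot K\cdot K\log R)=O(D^2\log n/\Lambda)$. In both cases $C=O(\rho)$.

Each phase runs the $(C,2\Delta)$-good algorithm while the optimum for the phase, measured from its start state, is at most $2\Delta$. At the first step where this fails, we move to a live state of least service cost $c^*$. The next phase starts from that state.

A completed phase costs at most $2C\Delta+\Delta+c^*$. During it, the global optimum pays at least $c^*$. It also pays more than $\Delta$, since changing a schedule's start state changes its cost by at most $\Delta$. Completed phases thus cost at most $(2C+2)\mathrm{OPT}$ in total.

The unfinished phase costs at most $C\cdot\mathrm{OPT}$ if it is the only phase, and at most $2C\Delta\le2C\cdot\mathrm{OPT}$ otherwise. ∎

### D. Improving the Constant for Uniform Costs

For $\Delta=1$, Theorem IV.3 recovers the order of the bound in [1]. The leading constant can be halved by reusing the names of deleted states.

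**Proposition IV.4.** *A $C$-competitive algorithm for uniform MTS on $n$ fixed states yields a $C$-competitive algorithm for D-UMTS. By [6], one can take $C=\ln n+O(\log\log n)$.*

*Proof.* Keep $n$ slots. A state takes an empty slot when it arrives and holds it until it is removed. At every step, including updates, give the static algorithm a task that charges occupied slots their service costs and empty slots 3. The static optimum is at most the dynamic one.

Follow the static algorithm when its slot is occupied, and use any live state otherwise. A charge of 3 covers our movement and service in that step and our movement in the next. If its slots at two consecutive steps are both occupied, we move only when it does, because one update cannot replace an occupant. So we pay no more than the static algorithm. ∎

## V. Constructing Hard Workloads

We set up a game on growing trees (§V-A), prove the amplification and substitution steps (§V-B and §V-C), and combine them (§V-D). Escape prices, the regrouping of blocks, and the pattern of a synchronized stage followed by a random race come from Bubeck, Coester and Rabani [4].

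### A. Tree Inputs

A *tree input* is a random process with finitely many outcomes. It grows a rooted tree with positive integer edge lengths and keeps a nonempty set of live leaves, initially the root. There are two kinds of steps.

- A *plain step* may replace live leaves by new children and may remove live leaves.
- A *toll step* replaces each leaf in a nonempty set $Q$ of live non-root leaves by one child at distance $\ell$.

At the end exactly one leaf is live. Its depth is a fixed number $L$, the *length*, and no node is deeper. The *width* is the largest possible number of live leaves. The algorithm sees the history of all random choices made so far, and this history determines whether the input has ended.

An algorithm that goes from $s$ to $s'$ in a step is *charged* $d(s,s')/2$. In a toll step with $s\in Q$ it is also charged a toll $\theta$. Here $\ell$ and $\theta$ are fixed parameters. With *escape price* $p$, the algorithm may answer any step by paying $p$ instead, after which it is charged nothing.

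An input is *$p$-hard* if its steps are divided into consecutive *blocks* with these properties:

1. The history determines when a block ends.
2. Each block has a *value* $v>0$, determined by the history before the block.
3. Given that history, every online algorithm with escape price $p$, started at any live leaf, has expected charge at least $v$ on the block.

Necessarily $v\le p$. An input of length $L$ has *strength* $C$ if it is $L$-hard and the expected sum of its values is $CL$. Every algorithm that does not escape then has expected total charge at least $CL$.

An input is *$\sigma$-separated* if every edge going down from the root, or from a node with several children, has length at least $\sigma$. Distinct live leaves are then at least $2\sigma$ apart.

### B. Amplifying by a Race

Let $\kappa=1/24000$.

**Lemma V.1.** *Let $b\ge2$ be an integer, and let $I$ have length $L$, width $\omega$ and strength $C\ge\max\{12,\ln b\}$. There is an input of length $4L$, width at most $b\omega$ and strength $C^+$, where*
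$$\sqrt{C^+}\ge\sqrt C+\kappa\sqrt{\ln b}.$$
*It is toll-free if $I$ is, and $\sigma$-separated if $I$ is.*

*Proof.* *Stage 1.* Concatenate three independent copies of $I$, each rooted at the final leaf of the previous one. Play the same outcome simultaneously on $b$ branches that share only the root. Projecting onto one branch does not increase any charge. So the blocks keep their values, whose expected sum is $3CL$. The stage ends with $b$ leaves at mutual distance $6L$.

*Grouping.* Merge consecutive blocks of $I$ into a *group* until their values sum to at least $L$ or the input ends, and repeat. Each sum is below $2L$. Define the value of a group as the conditional expectation of this sum at its start. The expected total value is still $CL$.

With groups as blocks, $I$ is $3L$-hard. Indeed, at escape price $L$, the expected charge on a group covers the expected values of the blocks begun before escaping. The extra $2L$ paid on escaping covers the remaining blocks.

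Call a group *small* if its value is below $L/2$, and *large* otherwise. A group that is not the last has sum at least $L$. So a small group is the last with conditional probability above $\frac12$. The expected number of small groups is therefore at most 2, and their expected total value is at most $L$.

*Stage 2.* Root an independent grouped copy of $I$ at each of the $b$ leaves. Let $v_i$ be the value of the next group of copy $i$, and put $u=(\sum_i1/v_i)^{-1}$, summing over unfinished copies. The next block picks an unfinished copy $i$ with probability $u/v_i$ and plays its next group. If that copy ends while others are unfinished, the block also removes its final leaf.

Suppose the algorithm starts the block in copy $i$. Moving to another copy is charged at least $3L$, so it can be treated as an escape. The expected charge is thus at least $(u/v_i)v_i=u$, and we give the block value $u$. The whole input is $4L$-hard, and all claims other than the strength are immediate.

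*Value of Stage 2.* Realize the race with clocks. A group of value $v$ is played $v\xi$ time units after the previous group of its copy, or after time 0 if it is the first. The variables $\xi$ are independent exponentials of mean 1.

By memorylessness, this gives the selection rule above, and $u$ is the conditional expected wait for the next block. The expected total value of Stage 2 is therefore $\mathbf E\max_iY_i$, where $Y_i$ is the finishing time of copy $i$. Note that $\mathbf EY_i=CL$.

Let $q=\lfloor C/12\rfloor\ge C/24$, and let $\pi$ be the probability that a copy has fewer than $q$ large groups.

Suppose $\pi\ge\frac12$. Select copy 2 when copy 1 has fewer than $q$ large groups, and copy 1 otherwise. This gives
$$\mathbf E\max_iY_i\ge CL+\pi(CL-2Lq)-L\ge CL+CL/3.\tag{8}$$

Suppose $\pi<\frac12$. For each copy $i$, draw in advance $q$ exponentials reserved for its first $q$ large groups, and let $\Gamma_i$ be their sum. Let $i^*$ maximize $\Gamma_i$, and put $\gamma=\mathbf E\max_i\Gamma_i-q\ge0$. The reserved variables are independent of the outcomes of the copies and of the other exponentials. By symmetry, each reserved variable of $i^*$ has mean $1+\gamma/q$. Hence
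$$\mathbf EY_{i^*}\ge CL+(1-\pi)\,q\cdot\frac L2\cdot\frac\gamma q\ge CL+\frac{\gamma L}4.\tag{9}$$

To bound $\gamma$, let $Z_i=(\Gamma_i-q)/\sqrt q$. Its density at $y\ge0$ is
$$\frac{\sqrt q\,q^qe^{-q}}{q!}\Big(1+\frac y{\sqrt q}\Big)^{q-1}e^{-y\sqrt q}\ \ge\ e^{-1-y-y^2/2}.$$
Here we used $q!\le e\sqrt q\,q^qe^{-q}$ and $x-x^2/2\le\ln(1+x)\le x$. Put $z=\frac12\sqrt{\ln b}$. Integrating over $[z,z+1]$ gives
$$\Pr[Z_i\ge z]\ge e^{-3-5z^2/2}\ge\frac1{21b}.$$
So one of $Z_2,\dots,Z_b$ is at least $z$ with probability at least $1-e^{-1/42}\ge1/50$. When none is, use $Z_1$, which is independent of that event and has mean 0. Thus $\gamma\ge\sqrt{q\ln b}/100$.

Since $C\ge\ln b$, both (8) and (9) are at least $CL+L\sqrt{C\ln b}/2000$. Adding Stage 1 and dividing by $4L$,
$$C^+\ge C+3\kappa\sqrt{C\ln b}\ge\big(\sqrt C+\kappa\sqrt{\ln b}\big)^2.\qquad∎$$

### C. Keeping the State Space Small

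Amplification alone soon uses up the $n$ available states. To continue, we represent the input built so far by a single toll step and amplify that instead.

A toll-free input of length $\ell$ *forces* $C$ if every online algorithm travels expected distance at least $C\ell$. A toll-free input of strength $C$ forces $C$. The input *fits* if its width is at most $n/2$ and $\ell\le\Delta/2$.

Consider any moment of a fitting input and any live leaf. An offline algorithm can finish from there at cost at most $3\ell$, by moving to the live ancestor of the final leaf and then descending. By Theorem IV.3, there is an integer $\beta=O(\rho(n,\Delta))$, the same for all fitting inputs, such that an online algorithm can finish at expected cost at most $\beta\ell$. In particular, a fitting input forces at most $\beta$.

**Lemma V.2.** *Let $b\ge2$ and $m\ge1/\kappa$ be integers. Let $I$ be a fitting toll-free input of length $\ell$ and width $\omega$ that forces $C\ge1+\max\{12,\ln b\}$. There is a toll-free input of length at most $3\beta^24^m\ell$ and width at most $\omega+b^m$ that forces $C'$, where*
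$$\sqrt{C'}\ge\sqrt C+\tfrac12\kappa m\sqrt{\ln b}.$$

*Proof.* Start with a path: one plain step of length $\beta\ell$, followed by $2\beta^2$ toll steps of length $\ell$ and toll $\theta=(C-\frac12)\ell$. End a block of value $\theta$ at each toll step. Since $C\le\beta$, this input has strength
$$\Big(C-\frac12\Big)\frac{2\beta^2}{2\beta^2+\beta}\ge C-1.$$

Apply Lemma V.1 $m$ times. We obtain a $\beta\ell$-separated input $J$ of length at most $3\beta^24^m\ell$ and width at most $b^m$. Its strength $C'$ satisfies $\sqrt{C'}\ge\sqrt{C-1}+\kappa m\sqrt{\ln b}$. This implies the stated inequality, because $\sqrt C-\sqrt{C-1}\le1/\sqrt{13}\le\frac12\sqrt{\ln2}$.

Now replace each toll step of $J$ as follows. For each leaf of $Q$ in turn, play an independent copy of $I$ rooted there, and let its final leaf serve as the child. Distances between nodes of $J$ are unchanged. Only one copy runs at a time, so the width is at most $\omega+b^m$.

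Let $\mathcal B$ be an online algorithm for the new input. It induces a randomized algorithm for $J$, which samples the copies of $I$ itself and simulates $\mathcal B$. It suffices to show that, in each step of $J$, the expected distance traveled by $\mathcal B$ is at least the expected charge of the induced algorithm.

Condition on the past and on that step of $J$. Let $\mathcal B$ travel distance $U$, starting at $s$ and ending at $s'$. If no toll is due, $U\ge d(s,s')$ suffices.

Otherwise $s\in Q$. Let $\mathcal E$ be the event that $\mathcal B$ leaves the subtree of $s$ during this step. Let $U_0$ be the distance traveled before its first move out, with $U_0=U$ if there is none. One algorithm for the copy rooted at $s$ follows $\mathcal B$ until that move, sampling the other copies itself, and then finishes at expected cost at most $\beta\ell$. Since $I$ forces $C$,
$$\mathbf EU_0+\beta\ell\Pr[\mathcal E]\ge C\ell.$$

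On $\mathcal E$, separation and the triangle inequality give
$$U-U_0\ge\max\{2\beta\ell,\ d(s,s')-\ell\}\ge\beta\ell+\tfrac12\big(d(s,s')-\ell\big).$$
Off $\mathcal E$, we have $U=U_0$ and $d(s,s')=\ell$. Together these give $\mathbf EU\ge\theta+\frac12\mathbf E\,d(s,s')$, as required. ∎

### D. The Matching Lower Bound

**Theorem V.3.** *Fix $\delta\in(0,1)$. For all sufficiently large $n$ and all $\Delta\ge1$ with $D\le n^{1-\delta}$, there is a metric with nonzero distances in $[1,\Delta]$ on which every randomized algorithm for D-MTS has competitive ratio $\Omega(\delta^2\rho(n,\Delta))$.*

*Proof.* For $\Delta<2$ this is the uniform lower bound of [2], so assume $\Delta\ge2$.

*From tree inputs to D-MTS.* Suppose a fitting input of length $L$ forces $C$. Take the infinite rooted tree in which every node has countably many children at each positive integer distance, and truncate its metric at $\Delta$. Play $N$ independent copies in series, always taking the first unused child of the required length.

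Each copy has diameter at most $2L\le\Delta$, so the truncation does not affect it. Implement each step by adding the new leaves one at a time and then deleting the departing ones. At most $n$ states are live at once. The optimum is at most $NL$, while every online algorithm pays at least $NCL$ in expectation. Letting $N\to\infty$ shows that the competitive ratio is at least $C$.

*The construction.* Give the root $b^{21}$ children at distance 1, and remove uniformly random live leaves until one remains. End a block at each removal. With $j$ live leaves, the algorithm's leaf is removed with probability $1/j$, and it is then charged 1. This input has strength
$$H_{b^{21}}-1\ge21\ln b-1\ge1+\max\{12,\ln b\}.$$

Applying Lemma V.1 $m$ times gives an input $I_1$ of length $4^m$ and width at most $b^{m+21}$ that forces $(1+\kappa m)^2\ln b$. If $m\ge1/\kappa$, a further $K-1$ applications of Lemma V.2 give an input $I_K$ with
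$$\text{length}\le(3\beta^24^m)^K,\qquad\text{width}\le Kb^{m+21},\tag{10}$$
that forces $(\kappa Km/2)^2\ln b$. These applications are valid if the bounds in (10) are at most $\Delta/2$ and $n/2$, since all intermediate inputs then fit.

*Parameters.* Since $\rho\le2^{2\Lambda+1}$, there is an absolute constant $a\ge4$ with $\log(3\beta^2)+2\Lambda\le a\Lambda/2$. Also $\log\log n\le\Lambda\le2\log n$.

If $D\le a\Lambda$, then $D=O(\log\log n)$ and $\rho=O(D\log n)$. Take
$$m=\lfloor\log_4(\Delta/2)\rfloor,\qquad b=\lfloor(n/2)^{1/(m+21)}\rfloor.$$
For large $n$ we have $b\ge2$. Then $I_1$ fits and forces $\Omega((m+1)\log n)=\Omega(D\log n)$.

If $D>a\Lambda$, then $\rho=O(D^2\log n/\Lambda)$. Take
$$K=\Big\lfloor\frac D{a\Lambda}\Big\rfloor,\qquad m=\Big\lfloor\frac{\delta\Lambda}4\Big\rfloor,\qquad b=\lfloor n^{\delta/(m+21)}\rfloor.$$
For large $n$ we have $m\ge1/\kappa$, $b\ge2$ and $D\ge6$. By (10), the length is at most $2^{D/2}\le\Delta/2$ and the width is at most $Dn^\delta/4\le n/2$. So $I_K$ fits. Finally, $Km=\Omega(\delta D)$ and $\ln b=\Omega(\log n/\Lambda)$, so $I_K$ forces $\Omega(\delta^2D^2\log n/\Lambda)$. ∎

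**Remark V.1.** The construction uses no service costs. Hence, in the same range, $\Theta(\rho(n,\Delta))$ is also the optimal ratio for chasing sets of at most $n$ points in metrics of aspect ratio $\Delta$.

## VI. Related Work

*1) Layered graph traversal.* A D-MTS input defines a layered graph of width $n$, with layers $S_t$ and edge lengths $d(s,s')+c_t(s')$. Antoniadis et al. [12] use this kind of reduction to combine predictors. Without a bound on the aspect ratio, the randomized ratio is $\Theta(n^2)$ [3], [4]. For graphs with unit edges, Bai, Coester and Cosson [8] obtain $O(\log^2 n)$ with the regularizer in (1). There, all nodes of a layer have the same depth, whereas live states in D-MTS advance at unrelated speeds. The rounds, the update (4) and the recursion on budgets handle this difference.

*2) Combining online algorithms.* Mixing algorithms by exponential weights under switching costs goes back to Blum and Burch [10]. Coester and Lee [9] use multiscale conditional entropy for MTS on a fixed tree. Coester and Huang [13] study tree embeddings of points that arrive and depart. Our ultrametric is derived from optimal schedules and need not approximate the metric.

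*3) Lower bounds.* Recursive constructions of small width appear in Ramesh [11] and in [4]. The latter has two constructions, both racing two branches. One controls the width, and the other grows by only a constant factor per level. Section V uses $b$ branches and alternates the two kinds of recursion, which controls width and aspect ratio together.

## VII. Discussion and Future Work

Three questions remain.

First, Theorem V.3 stops at $D=n^{1-\delta}$. For much larger $\Delta$ the bound $O(n^2)$ of [3] takes over, and we have not determined the exact transition.

Second, the lower bound concerns worst-case metrics. The metrics produced by a particular layout generator may admit better ratios.

Third, Algorithm 1 is designed for analysis. A simulated copy is determined by its recursion level, start time and start state, so $O(ntD)$ distinct copies suffice up to step $t$. A practical system would need far fewer.

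## VIII. Conclusion

We extended the guarantee of Rong et al. for dynamic state spaces from uniform switching costs to arbitrary metrics. The competitive ratio is $O(\rho(n,\Delta))$, which is polylogarithmic in the peak number of states and in the aspect ratio. It is optimal up to a constant factor whenever $\log(4\Delta)\le n^{1-\delta}$ for a fixed $\delta>0$.

## References

[1] K. Rong, P. Liu, S. A. Sonje, and M. Charikar, "Dynamic data layout optimization with worst-case guarantees," arXiv:2405.04984, 2024.

[2] A. Borodin, N. Linial, and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, no. 4, 1992.

[3] S. Bubeck, C. Coester, and Y. Rabani, "Shortest paths without a map, but with an entropic regularizer," in *FOCS*, 2022.

[4] S. Bubeck, C. Coester, and Y. Rabani, "The randomized k-server conjecture is false!" in *STOC*, 2023.

[5] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee, "Metrical task systems on trees via mirror descent and unfair gluing," *SIAM J. Comput.*, vol. 50, no. 3, 2021.

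[6] J. Abernethy, P. L. Bartlett, N. Buchbinder, and I. Stanton, "A regularization approach to metrical task systems," in *ALT*, 2010.

[7] S. Irani and S. S. Seiden, "Randomized algorithms for metrical task systems," *Theor. Comput. Sci.*, vol. 194, 1998.

[8] X. Bai, C. Coester, and R. Cosson, "Unweighted layered graph traversal: Passing a crown via entropy maximization," arXiv:2404.16176, 2024.

[9] C. Coester and J. R. Lee, "Pure entropic regularization for metrical task systems," *Theory of Computing*, vol. 18, no. 23, 2022.

[10] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, vol. 39, 2000.

[11] H. Ramesh, "On traversing layered graphs on-line," *J. Algorithms*, vol. 18, 1995.

[12] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon, "Mixing predictions for online metric algorithms," in *ICML*, 2023.

[13] C. Coester and Y. Huang, "Online monotone metric embeddings," arXiv:2604.27059, 2026.

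[14] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, no. 3, 2004.
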